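# Nudging state-space models with a constant step: linear growth of the log-evidence gain and sharp step-size conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging modifies the transition kernels of a state-space model by moving the state towards higher likelihood. González, Akyildiz, Crisan and Míguez proved that, for a fixed finite data set, some unspecified positive steps do not decrease the marginal likelihood. We replace this existence statement by guarantees for explicit constant steps, valid at all horizons, with a log-evidence gain that is linear in time. For general nudging maps, the gain holds with high probability whenever the misspecification rate is below an explicit threshold. No mixing, and no continuity in the previous state, is needed. For gradient nudging with Lipschitz dynamics, we find the necessary and sufficient condition on the step under which the evidence never decreases, whatever the data. Strictly inside this range, strongly log-concave likelihoods and Gaussian state noise give a linear gain on every data set. Finally, for Gaussian noise and linear observations, we compute the exact worst-case gain rate and failure exponent over all drifts.

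## 1 Introduction

### 1.1 State space models

A state-space model (SSM) consists of a hidden Markov chain $\{X_t\}_{t\ge0}$, with prior $\pi_0$ and kernels $K_t$, and of observations $\{Y_t\}_{t\ge1}$ linked to the chain by likelihoods $g_t$. Its agreement with data $y_{1:T}$ is commonly measured by the marginal likelihood, or Bayesian evidence.

### 1.2 Model misspecification

When the kernels describe the real system poorly, a popular remedy is *nudging*: after each transition, the state is moved to a point of higher likelihood. Akyildiz and Míguez [1] interpreted a nudged particle filter as a standard filter for a modified SSM. They observed numerically that the modified model has the higher evidence on long data sets, and that fixed steps work well.

The closest theoretical result is Theorem 3.1 of González, Akyildiz, Crisan and Míguez [2]. For a fixed data set $y_{1:T}$, it gives positive steps $\gamma_{1:T}$ for which the evidence does not decrease. The steps are constructed backwards in time and depend on all the data. The authors point out that the theorem does not say how to find them [2, Remark 3], and they leave the size of the gain open [2, Section 5].

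Later work concerns distances between filters. Del Moral and Gerber [3, Proposition 6.9] bound the total variation distance between the nudged and original filters uniformly in time. González et al. [4] bound the error of a filter with misspecified kernels. Donker van Heel et al. [5] obtain stability and mean square error bounds for gradient-based filters. Estimates of this kind do not determine the sign of the evidence gain.

In online learning, Hall and Willett [6] bound the regret of gradient steps interleaved with non-expansive dynamics. Related energy inequalities are classical for the LMS algorithm [7]. We borrow from this literature the idea of comparing corrected and uncorrected trajectories path by path.

### 1.3 Contributions

- We show that the hypotheses of [2] alone allow neither a growing gain nor steps independent of the horizon (Example 2.1). Different hypotheses are therefore unavoidable.
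- For general nudging maps, we give a one-step condition under which the log-evidence gain is linear in $T$, with high probability and for all $T$ simultaneously (Theorem 3.1). Misspecification enters through one explicit term. For gradient nudging, the condition holds for all constant steps below an explicit bound (Corollary 3.2).
- For arbitrary fixed data, as in [2], we determine exactly which constant gradient steps are safe, given curvature bounds on $\log g_t$ and a Lipschitz constant for the dynamics (Theorem 3.3). The dynamics may be expansive, and the likelihoods need not be log-concave. With strong log-concavity and Gaussian state noise, we obtain a linear gain on every data set.
- For Gaussian noise and linear observations, we obtain the optimal constants over all measurable drifts (Theorem 3.5).

### 1.4 Outline of the paper

Section 2 states the problem. Section 3 contains the results, and Section 4 applies them to the two models simulated in [2]. Section 5 concludes. The main proofs are in Appendices A–C.

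### 1.5 Summary of notation

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $x_+=\max\{x,0\}$.
- $\mathcal N(x,Q)$ is the Gaussian law with mean $x$ and covariance $Q$.
- $dy$ is a fixed $\sigma$-finite reference measure on the observation space.
- A $C^1$ function $\psi$ on $\mathbb R^n$ has *curvature in* $[b,a]$ if $\psi-\frac b2|\cdot|^2$ and $\frac a2|\cdot|^2-\psi$ are convex. Equivalently, $\nabla\psi-\frac{a+b}2\mathrm{id}$ is $\frac{a-b}2$-Lipschitz.

## 2 Background and problem statement

### 2.1 State space models and Bayesian evidence

Let $\mathcal M=(\pi_0,K,g)$ be an SSM on $\mathcal X\subseteq\mathbb R^d$. The observations are conditionally independent given the states, with densities $g_t(y|x)$. For given data we write $g_t(x)=g_t(y_t|x)$. The evidence is
$$
p_T=\int\pi_0(dx_0)\prod_{t=1}^TK_t(x_{t-1},dx_t)\,g_t(x_t).
$$
Normalising the measure under this integral gives the posterior law $\Pi_T$ of the path.

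### 2.2 Nudged models

Let $\alpha_t^y:\mathcal X\to\mathcal X$ be jointly measurable in the state and in $y$, and put $\alpha_t=\alpha_t^{y_t}$. Following [2], the nudged model is $\mathcal M^\alpha=(\pi_0,K^\alpha,g)$, where $K_t^\alpha(x',\cdot)$ is the image of $K_t(x',\cdot)$ under $\alpha_t$. We denote its evidence by $p_T^\alpha$ and define the *gain*
$$
G_T=\log p_T^\alpha-\log p_T .
$$
*Gradient nudging* with step $\gamma$, on $\mathcal X=\mathbb R^d$, is the choice
$$
\alpha_t^y(x)=x+\gamma\nabla_x\log g_t(y|x).\tag{1}
$$

### 2.3 Problem statement

Theorem 3.1 of [2] concerns maps $\alpha_t(x,\gamma)$ that are continuous in $\gamma$ and tend to $x$ as $\gamma\to0$. For $\gamma$ in an interval $(0,\Gamma_t)$, they must not decrease $g_t$ at any point, and must strictly increase its predictive mean. The likelihoods are assumed bounded and continuous, and the kernels continuous in total variation. The conclusion is that $G_T\ge0$ for some positive $\gamma_{1:T}$. The next example shows the limits of these hypotheses.

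**Example 2.1.** Let $\mathcal X=[0,1]\cup\{2\}$, $\pi_0=\delta_0$ and $K_t(x,\cdot)=e^{-2x}\delta_0+(1-e^{-2x})\delta_2$. The observations are binary and all equal to $1$, with $g_t(x)=e^{x-1}$ on $[0,1]$ and $g_t(2)=0$. Take $\Gamma_t=1$, $\alpha_t(x,\gamma)=\min\{x+\gamma,1\}$ on $[0,1]$, and $\alpha_t(2,\gamma)=2$.

All the hypotheses above hold. Only the path that avoids $2$ contributes to the evidence, so
$$
G_T=\gamma_T-\sum_{t<T}\gamma_t .
$$
Thus $G_T<1$ for all admissible steps, and every constant step gives $G_T\to-\infty$. Moreover, $G_T\ge0$ for all $T$ would force $\gamma_T\ge2^{T-2}\gamma_1$, which is impossible.

We seek conditions under which one explicit step, chosen before the data are seen, works for all $T$ and gives a gain proportional to $T$. From now on, each $g_t(y|\cdot)$ is positive and bounded, so that $G_T$ is finite.

## 3 Nudging schemes

### 3.1 General nudging transformations

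Let $\mathbb E_{t,x'}$ denote expectation over one step of the model, that is, over $X\sim K_t(x',\cdot)$ and $Y\sim g_t(\cdot|X)$.

**Assumption 1.** There are constants $\sigma\in(0,1]$ and $m>0$ such that the following hold for all $t$ and $x'$.

i) We have $K_t^\alpha(x',dx)=e^{D_t(x',x,y_t)}K_t(x',dx)$ for a real measurable function $D_t$, and
$$
\mathbb E_{t,x'}\exp\big(|D_t(x',X,Y)|/\sigma\big)\le2 .
$$

ii) The integrated likelihood increment satisfies
$$
\Delta_t(x'):=\iint\big[g_t(y|\alpha_t^y(x))-g_t(y|x)\big]K_t(x',dx)\,dy\ \ge\ \sigma^2+m .
$$

The constant $\sigma$ measures the perturbation of the kernel. The likelihood increment only has to exceed its *square*. For smooth schemes, both $\Delta_t$ and $\sigma$ are of the order of the step, so small steps qualify.

We allow the data to have any law $\mathbb P^\star$ under which each $Y_{1:T}$ has a density $p_T^\star$. This law need not come from an SSM. The misspecification is measured by
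$$
\Lambda_T=\log p_T^\star(Y_{1:T})-\log p_T(Y_{1:T}).
$$

**Theorem 3.1.** *Let Assumption 1 hold and put $r=m^2/(4\sigma^2)$. For every $\mathbb P^\star$ and $\delta\in(0,1)$, with $\mathbb P^\star$-probability at least $1-\delta$,*
$$
G_T\ \ge\ \frac m2\Big(T-\frac{\Lambda_T+\log(1/\delta)}{r}\Big)\qquad\text{for all }T\ge1.\tag{2}
$$
*In particular, if $\limsup_T\Lambda_T/T\le\varrho<r$ almost surely, then almost surely*
$$
\liminf_{T\to\infty}\frac{G_T}T\ge\frac m2\Big(1-\frac\varrho r\Big)>0 .
$$

The proof is in Appendix A. It compares path measures directly, so filter stability plays no role.

**Remark 1.** Suppose that the model has kernels $\mathcal N(f_t(x),Q)$. Suppose that the true system differs only in having drifts $f_t^\star$, with $|Q^{-1/2}(f^\star_t-f_t)|\le\epsilon$. Then one can take $\varrho=\epsilon^2/2$.

Indeed, $p_T^\star/p_T$ is the posterior mean of the likelihood ratio of the state paths. Jensen's inequality gives $\mathbb E^\star e^{v\Lambda_T}\le e^{v(1+v)\epsilon^2T/2}$ for $v>0$. The claim follows from Markov's inequality and the Borel–Cantelli lemma, on letting $v\downarrow0$.

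### 3.2 Gradient ascent nudging

For the scheme (1), Assumption 1 follows from smoothness alone.

**Corollary 3.2.** *Assume that, for all $t$, $x'$ and $y$:*

*(a) $\nabla\log g_t(y|\cdot)$ is $L$-Lipschitz;*

*(b) $\mathbb E_{t,x'}|\nabla_x\log g_t(Y|X)|^2\ge\iota>0$;*

*(c) $K_t(x',\cdot)$ has a positive density $k_t(x',\cdot)$, and $\nabla\log k_t(x',\cdot)$ is $\kappa$-Lipschitz.*

*Then, for every constant step*
$$
0<\gamma\le\gamma_0:=\frac{\iota}{576\,d^2L(L+\kappa)},
$$
*the scheme (1) satisfies (2) with $m=\gamma\iota/2$ and $r=\iota\gamma_0/4$.*

Conditions (a) and (b) are uniform counterparts of those in [2, Corollary 3.4]. Condition (c) requires no regularity in $x'$. For example, the corollary covers any measurable drift with additive Gaussian or Student-$t$ noise, observed through a nonzero linear map in such noise. Note also that the tolerated misspecification rate $r$ does not shrink with $\gamma$.

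### 3.3 Guarantees for every data set

We now return to the setting of [2], where the data are arbitrary but fixed. The misspecification may therefore be of any size.

**Assumption 2.** We have $\mathcal X=\mathbb R^d$, and there are constants $L>0$, $\mu\in(-\infty,L]$ and $\lambda\ge0$ such that:

i) each $\ell_t=-\log g_t$ has curvature in $[\mu,L]$;

ii) $K_t(x,\cdot)$ is the law of $F_t(x,W_t)$, where $W_t$ is a noise variable and $F_t(\cdot,w)$ is $\lambda$-Lipschitz for every $w$.

For a step $\gamma\in(0,2/L)$, the range considered in [2], put
$$
a=1-\gamma\mu,\qquad b=1-\gamma L,\qquad \nu=\max\{|a|,|b|\}.
$$
For $\tau\in[b,a]$ let $H(\tau)=1+\tau-2\lambda\sqrt{(a+b)\tau-ab}$, and define
$$
\chi=\begin{cases}1+b(1-\lambda)^2-a\lambda^2,&\text{if }\lambda<1\text{ and }b>0,\\[2pt] \min_{b\le\tau\le a}H(\tau),&\text{otherwise.}\end{cases}\tag{3}
$$
The sign of $\chi$ decides whether the step is safe.

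**Theorem 3.3.** *Consider the scheme (1) with a constant step $\gamma\in(0,2/L)$.*

*i) If Assumption 2 holds and $\chi\ge0$, then for every prior, every $T$ and every data set,*
$$
G_T\ \ge\ \frac{\gamma\chi}{2(1+\nu\lambda)^2}\sum_{t=1}^T\int|\nabla\log g_t(x_t)|^2\,d\Pi_T\ \ge\ 0 .
$$

*ii) Suppose in addition that $\chi>0$, $\mu>0$ and $K_t(x,\cdot)=\mathcal N(f_t(x),Q)$. Here each $f_t$ is $\lambda$-Lipschitz and $Q$ has eigenvalues in $[q_-,q_+]\subset(0,\infty)$. Then $\nu\lambda<1$ and, for every prior, every $T$ and every data set,*
$$
G_T\ \ge\ \frac{dT}2\log\Big(1+\frac{c_1}{1+c_2}\Big),\qquad c_1=\frac{\gamma\chi\mu^2q_-}{4(1+\lambda)^2},\quad c_2=\frac{Lq_+}{(1-\nu\lambda)^2}.
$$

*iii) If $\chi<0$, there are a model and a finite data set that satisfy Assumption 2 with the given $(\mu,L,\lambda)$ and have $G_T<0$. One can take $d\le2$ and linear dynamics with nondegenerate Gaussian noise.*

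The proof is in Appendix B. Its main ingredient is an exact three-point inequality for one gradient step, applied to the whole trajectory at once.

**Remark 2.** For $\gamma\le1/L$, the condition $\chi\ge0$ reads
$$
\gamma\big[L(1-\lambda)^2-\mu\lambda^2\big]\le2(1-\lambda)\quad\text{if }\lambda<1,\qquad\quad \gamma\mu\ge\frac{2(\lambda-1)}{2\lambda-1}\quad\text{if }\lambda\ge1 .
$$
In the second case, the convex function $H$ is minimised at $a$. For log-concave likelihoods and non-expansive dynamics, every $\gamma\le1/L$ is therefore safe. For expansive dynamics, by contrast, all sufficiently *small* steps are unsafe.

If $\mu=L$ and $\lambda\ge1$, then $\chi=1+a-2\lambda|a|$, and the full safe range is
$$
\frac{2(\lambda-1)}{2\lambda-1}\ \le\ \gamma L\ \le\ \frac{2(\lambda+1)}{2\lambda+1}.\tag{4}
$$

When no constant step is safe, the steps of [2, Corollary 3.4] can still be made explicit. This needs only a telescoping argument of the kind used in [6].

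**Proposition 3.4.** *Let Assumption 2 hold. Suppose that $0<\gamma_t\le1/L$ for $t\le T$, and that $1/\gamma_{t-1}\ge\lambda^2(1/\gamma_t-\mu)$ for $2\le t\le T$. Then gradient nudging with steps $\gamma_{1:T}$ gives $G_t\ge0$ for all $t\le T$.*

Such steps always exist and can be computed from $(\mu,L,\lambda,T)$ alone.

### 3.4 Gaussian noise and arbitrary drifts

Consider the model
$$
X_t=f_t(X_{t-1})+Q^{1/2}W_t,\qquad Y_t=CX_t+R^{1/2}V_t .\tag{5}
$$
Here $W_t,V_t$ are independent standard Gaussian vectors, $Q$ and $R$ are positive definite, $C\neq0$, and the $f_t$ are merely measurable. Let $J=C^{\mathsf T}R^{-1}C$ and $0<\gamma<1/\|J\|$, and put
$$
c=-\log\det(I-\gamma J),\qquad B=\gamma Q^{-1/2}(I-\gamma J)^{-1}C^{\mathsf T}R^{-1/2}.
$$
For $s\ge0$, define
$$
r(s)=cs+\tfrac12\log\det\big(I-s(1+s)B^{\mathsf T}B\big)
$$
if $s(1+s)\|B\|^2<1$, and $r(s)=-\infty$ otherwise. Finally, let
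$$
\bar m=c-\tfrac12\operatorname{tr}(B^{\mathsf T}B),\qquad r^*(z)=\sup_{s\ge0}\{r(s)-sz\}.
$$
The function $r$ is concave, with $r(0)=0$ and $r'(0)=\bar m$. Hence $r^*(z)>0$ exactly when $z<\bar m$.

**Theorem 3.5.** *Apply the scheme (1) to the model (5).*

*i) Let $s>0$ with $r(s)$ finite. For every $\mathbb P^\star$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
sG_T\ge r(s)T-\Lambda_T-\log(1/\delta)\qquad\text{for all }T\ge1 .
$$
*If $C$ has full row rank, then every fixed data set also satisfies*
$$
sG_T\ge\log p_T+T\Big[r(s)+\tfrac12\log\det(2\pi CQC^{\mathsf T})\Big].\tag{6}
$$

*ii) Let $\mathbb P$ be the law of (5). For every $z\in\mathbb R$,*
$$
\lim_{T\to\infty}\frac1T\log\ \sup_{\pi_0,f}\ \mathbb P(G_T\le zT)=-r^*(z).
$$
*If $z>\bar m$, the supremum tends to $1$.*

The proof is in Appendix C. Part ii) shows that $\bar m$ is the exact gain rate that can be guaranteed over all drifts. Inequality (6) can be checked by running only the original filter.

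**Remark 3.** Suppose that $\bar m>0$. By part i), the gain is linear whenever the misspecification rate is below $r^*(0)$. This threshold is optimal among general data laws. Indeed, for each $T$, take a nearly extremal model in part ii) and condition its data on $\{G_T\le0\}$. The resulting law has $\Lambda_T=(r^*(0)+o(1))T$ and gives no gain.

## 4 Examples

### 4.1 A linear-Gaussian model

The misspecified model of [2, Section 4.1] has $C=I_4$, nondegenerate state noise, and drift matrix
$$
A=\begin{bmatrix}I_2&0.04I_2\\0&I_2\end{bmatrix},\qquad \|A\|=0.02+\sqrt{1.0004}<1.0202 .
$$
Take $R=\varsigma^2I_4$, so that $\mu=L=\varsigma^{-2}$. By (4) and Theorem 3.3 ii), every constant step with $0.039\le\gamma/\varsigma^2\le1.32$ gives a gain linear in $T$ on every data set. In particular, this holds for any unmodelled control input.

### 4.2 Stochastic Lorenz 63 model

In [2, Section 4.2], a transition consists of 40 Euler steps of size $h=10^{-3}$, and the first coordinate is observed in unit Gaussian noise. Append the first 39 noise vectors of the next transition to the state. These coordinates are neither observed nor nudged. The function $D_t$ is then the one computed in Appendix C for $Q=hI_3$, $C=(1,0,0)$ and $R=1$.

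The first bound of Theorem 3.5 i) therefore applies, for any Lorenz parameters, with
$$
\bar m=-\log(1-\gamma)-\frac{\gamma^2}{2h(1-\gamma)^2}.
$$
This is positive for $0<\gamma\le0.0019$. The much larger step $\gamma=0.8$ used in the simulations of [2] is not covered.

## 5 Conclusions

We have shown that nudging with an explicit constant step can multiply the Bayesian evidence by a factor exponential in the number of observations. For general dynamics this holds under a bound on the misspecification rate. For Lipschitz dynamics, the sign of (3) determines exactly which steps are safe on all data sets.

These results concern the evidence as defined in [2]. The nudged kernels depend on the data, so $p_T^\alpha$ is generally not a probability density in $y_{1:T}$. Under Assumption 1 its integral exceeds one. This is why a gain is possible even for a correct model, and a gain does not by itself imply more accurate state estimates.

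## Appendix A Proofs of Theorem 3.1 and Corollary 3.2

### A.1 Preliminary results

The next lemma combines the data-processing argument for Rényi divergences [8] with the supermartingale method for time-uniform bounds [9]. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

**Lemma A.1.** *Suppose that $K_t^\alpha=e^{D_t}K_t$. Suppose also that, for some $s>0$ and $r\in\mathbb R$, we have $\mathbb E_{t,x'}e^{-sD_t}\le e^{-r}$ for all $t$ and $x'$. Define*
$$
\tilde p_T=\int\pi_0(dx_0)\prod_{t=1}^TK_t(x_{t-1},dx_t)\,g_t(x_t)\,e^{r-sD_t(x_{t-1},x_t,y_t)} .
$$
*Then $\int\tilde p_T\,dy_{1:T}\le1$, and every data set satisfies*
$$
e^{-sG_T}\,p_T\le e^{-rT}\,\tilde p_T.\tag{7}
$$
*Moreover, with $\mathbb P^\star$-probability at least $1-\delta$, we have $sG_T\ge rT-\Lambda_T-\log(1/\delta)$ for all $T$.*

*Proof.* By the definition of the two evidences,
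$$
e^{G_T}=\int e^{D_1+\dots+D_T}\,d\Pi_T.\tag{8}
$$
Jensen's inequality for the convex function $z\mapsto z^{-s}$ gives (7).

Integrating over $(x_T,y_T)$ first shows that $\int\tilde p_T\,dy_T\le\tilde p_{T-1}$, where $\tilde p_0=1$. This proves the integral bound. It also shows that $\tilde p_T/p_T^\star$ is a nonnegative $\mathbb P^\star$-supermartingale started at $1$. By Ville's inequality, with probability at least $1-\delta$ we have $\tilde p_T\le p_T^\star/\delta$ for all $T$. Substituting this into (7) completes the proof. ∎

### A.2 Main proofs

*Proof of Theorem 3.1.* Fix $t$ and $x'$ and omit them from the notation. Let $\phi(z)=e^z-1-z$. Its power series shows that $\phi(vz)\le v^2\phi(|z|)$ for $|v|\le1$. Assumption 1 i) gives $\mathbb E\phi(|D|/\sigma)\le1$ and $\mathbb E|D|\le\sigma$. Hence
$$
\mathbb Ee^{vD}\le1+v\,\mathbb ED+v^2\sigma^2\qquad\text{for }|v|\le1/\sigma.\tag{9}
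$$
By the definition of the nudged kernel,
$$
\mathbb Ee^D=\iint g(y|\alpha^y(x))\,K(x',dx)\,dy=1+\Delta\ge1+\sigma^2+m .
$$
Taking $v=1$ in (9) now yields $m\le\mathbb ED\le\sigma$.

Thus $s=m/(2\sigma^2)$ satisfies $s\le1/\sigma$. Taking $v=-s$ in (9) gives
$$
\mathbb Ee^{-sD}\le1-sm+s^2\sigma^2=1-r\le e^{-r}.
$$
Since $r/s=m/2$, Lemma A.1 gives (2). The almost sure statement follows by letting $\delta\downarrow0$. ∎

*Proof of Corollary 3.2.* Fix $t$ and $x'$. Put $S=\nabla_x\log g(Y|X)$ and $S'=\nabla\log k(X)$, where $k=k_t(x',\cdot)$. By (a),
$$
g(y|x+h)\ge g(y|x)\exp\big(h\cdot\nabla_x\log g(y|x)-L|h|^2/2\big).
$$
Integrating over $y$ gives $\mathbb Ee^{h\cdot S}\le e^{L|h|^2/2}$. The same inequality for $k$, integrated over $x$, gives $\mathbb Ee^{h\cdot S'}\le e^{\kappa|h|^2/2}$.

Let $A_1=|S|^2/L$ and $A_2=|S'|^2/\kappa$. Averaging these two bounds over a centred Gaussian $h$ yields
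$$
\mathbb Ee^{vA_i}\le(1-2v)^{-d/2}\le e^{2vd}\qquad\text{for }0\le v\le\tfrac14.\tag{10}
$$
By Jensen's inequality, $\iota\le2dL$, and so $\gamma(L+\kappa)\le1/4$. Put $\sigma=12d\gamma\sqrt{L(L+\kappa)}$. Then
$$
\sigma^2=\frac{\gamma^2\iota}{4\gamma_0}\le\frac{\gamma\iota}4\le1 .
$$

The map $\alpha^y-\mathrm{id}$ is $\gamma L$-Lipschitz. So $\alpha^y$ is a bi-Lipschitz bijection, and its Jacobian determinant lies in $[(1-\gamma L)^d,(1+\gamma L)^d]$. We set the determinant to $1$ on the null set where it is undefined. With $U=(\alpha^Y)^{-1}(X)$, a change of variables gives
$$
D=\log k(U)-\log k(X)-\log\det\nabla\alpha^Y(U).
$$
Since $|U-X|\le\gamma|S|+\gamma L|U-X|$, we have $|U-X|\le2\gamma|S|$. Therefore
$$
|D|\le2\gamma|S||S'|+2\gamma^2\kappa|S|^2+2d\gamma L\le\frac{\sigma}{12d}\Big(\frac32A_1+A_2+2d\Big).
$$
The Cauchy–Schwarz inequality and (10) give $\mathbb Ee^{|D|/\sigma}\le e^{1/4+1/6+1/6}<2$. This is Assumption 1 i).

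Finally, take $h=\gamma\nabla_x\log g(y|x)$ in the first display of this proof. It follows that
$$
\Delta\ge\mathbb E\big[e^{\gamma(1-\gamma L/2)|S|^2}-1\big]\ge\tfrac34\gamma\iota\ge\sigma^2+\tfrac12\gamma\iota .
$$
So Theorem 3.1 applies with $m=\gamma\iota/2$ and $r=m^2/(4\sigma^2)=\iota\gamma_0/4$. ∎

## Appendix B Proofs of Theorem 3.3 and Proposition 3.4

### B.1 Preliminary results

Exact worst-case inequalities for gradient steps are the subject of performance estimation [10]. The one needed here has a direct geometric proof.

**Lemma B.1.** *Let $\psi:\mathbb R^n\to\mathbb R$ have curvature in $[b,a]$, with $\nabla\psi(0)=0$. If $v\cdot v'\ge0$, then*
$$
2\psi(v)-2\psi(v')\ge\frac{a+b}2\big(|v|^2-|v'|^2\big)-\frac{a-b}2|v-v'|\,|v+v'| .
$$

*Proof.* The function $\psi_0=\psi-\frac{a+b}4|\cdot|^2$ satisfies $|\nabla\psi_0(\zeta)|\le\frac{a-b}2|\zeta|$. By continuity, we may assume that $v\cdot v'>0$.

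Identify the span of $v$ and $v'$ isometrically with $\mathbb R$ or $\mathbb C$, so that both vectors have argument in $(-\pi/4,\pi/4)$. Using the principal square root, define
$$
\zeta(s)=\big((1-s)v'^2+sv^2\big)^{1/2},\qquad0\le s\le1 .
$$
This smooth path joins $v'$ to $v$. It satisfies $|\zeta||\dot\zeta|=\frac12|v^2-v'^2|=\frac12|v-v'||v+v'|$. Integrating $\nabla\psi_0$ along it gives
$$
|\psi_0(v)-\psi_0(v')|\le\frac{a-b}4|v-v'||v+v'|,
$$
which implies the claim. ∎

**Lemma B.2.** *Let $\ell:\mathbb R^n\to\mathbb R$ have curvature in $[\mu,L]$. Let $x,u\in\mathbb R^n$ and $z=u-\gamma\nabla\ell(u)$. Then*
$$
2\gamma\big(\ell(x)-\ell(z)\big)\ge|z-x|^2+b|z-u|^2-a|u-x|^2.\tag{11}
$$
*If moreover $|u-x|\le\lambda|z-x|$, then*
$$
2\gamma\big(\ell(x)-\ell(z)\big)\ge\chi|z-x|^2.\tag{12}
$$

*Proof.* Define
$$
\psi(h)=\tfrac12|h|^2-\gamma\big[\ell(u+h)-\ell(u)-\nabla\ell(u)\cdot h\big].
$$
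This function has curvature in $[b,a]$, and it vanishes at $0$ together with its gradient. Put $v=z-u=-\gamma\nabla\ell(u)$ and $v'=x-u$. Expanding gives
$$
\mathcal E:=2\gamma\big(\ell(x)-\ell(z)\big)=|z-x|^2+2\psi(v)-2\psi(v').
$$
The bounds $2\psi(v)\ge b|v|^2$ and $2\psi(v')\le a|v'|^2$ yield (11), which is the classical three-point inequality.

Inequality (12) is trivial if $z=x$. Otherwise, replace $\ell$ by $h\mapsto\ell(x+|z-x|h)/|z-x|^2$. We may then assume that $x=0$, $|z|=1$ and $\rho:=|u|\le\lambda$.

If $\lambda<1$ and $b>0$, then $|v|\ge1-\lambda$, and (11) gives $\mathcal E\ge\chi$. For all other parameters we have $\chi=\min H$, and we distinguish three cases.

*Case 1: $v\cdot v'\ge0$.* Here $v-v'=z$ and $v+v'=z-2u$. Choose a unit vector $\theta$ with $\theta\cdot(z-2u)=|z-2u|$, and put
$$
\xi=\frac{a+b}2z-\frac{a-b}2\theta,\qquad\tau=\xi\cdot z\in[b,a].
$$
Expanding gives $|\xi|^2=(a+b)\tau-ab$. By Lemma B.1,
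$$
\mathcal E\ge1+\xi\cdot(z-2u)\ge1+\tau-2\lambda|\xi|=H(\tau).
$$

*Case 2: $v\cdot v'<0$ and $b>0$.* Here $1=|v-v'|^2>|v|^2+\rho^2$, and necessarily $\lambda\ge1$. By (11),
$$
\mathcal E\ge1-a\ge1+a-2\lambda a=H(a).
$$

*Case 3: $v\cdot v'<0$ and $b\le0$.* Again $|v|^2<1-\rho^2$. Put $\tau=b(1-\rho^2)+a\rho^2\in[b,a]$. Then
$$
(a+b)\tau-ab=b^2(1-\rho^2)+a^2\rho^2\ge a^2\rho^2 .
$$
Using (11) and $\rho\le\lambda$, we obtain $\mathcal E\ge1+\tau-2a\rho^2\ge H(\tau)$. ∎

### B.2 Main proofs

Take $X_0=Z_0\sim\pi_0$ and independent noises $W_t$, and drive both models with them:
$$
X_t=F_t(X_{t-1},W_t),\qquad U_t=F_t(Z_{t-1},W_t),\qquad Z_t=\alpha_t(U_t).
$$
Then
$$
|U_t-X_t|\le\lambda|Z_{t-1}-X_{t-1}|.\tag{13}
$$
Bold letters denote the vectors in $\mathbb R^{dT}$ obtained by stacking times $1,\dots,T$. Put $\ell(\mathbf x)=\sum_t\ell_t(x_t)$, so that $p_T=\mathbb Ee^{-\ell(\mathbf X)}$ and $p_T^\alpha=\mathbb Ee^{-\ell(\mathbf Z)}$.

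*Proof of Theorem 3.3 i).* The function $\ell$ has curvature in $[\mu,L]$. The map $\boldsymbol\alpha=\mathrm{id}-\gamma\nabla\ell$ is $\nu$-Lipschitz, and $\mathbf Z=\boldsymbol\alpha(\mathbf U)$. Since $Z_0=X_0$, (13) gives $|\mathbf U-\mathbf X|\le\lambda|\mathbf Z-\mathbf X|$. Lemma B.2, applied in $\mathbb R^{dT}$, yields
$$
\ell(\mathbf X)-\ell(\mathbf Z)\ge\frac\chi{2\gamma}|\mathbf Z-\mathbf X|^2.\tag{14}
$$
Furthermore,
$$
\gamma|\nabla\ell(\mathbf X)|\le|\mathbf X-\mathbf Z|+|\boldsymbol\alpha(\mathbf U)-\boldsymbol\alpha(\mathbf X)|\le(1+\nu\lambda)|\mathbf Z-\mathbf X| .
$$
Consequently,
$$
e^{G_T}\ge\int\exp\Big(\frac{\gamma\chi\,|\nabla\ell|^2}{2(1+\nu\lambda)^2}\Big)\,d\Pi_T,
$$
and Jensen's inequality gives the claim. ∎

*Proof of Theorem 3.3 ii).* Since $\mu>0$, we have $\nu<1$. So $\nu\lambda<1$ if $\lambda<1$. If $\lambda\ge1$, then $H(a)>0$ and $H(b)>0$. These give $2\lambda|a|<1+a<2$ and $2\lambda|b|<1+b<2$, so again $\nu\lambda<1$.

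Take $F_t(x,w)=f_t(x)+Q^{1/2}w$ with standard Gaussian noise. Condition on $X_0=x_0$, and regard the paths as functions of $\mathbf w\in\mathbb R^{dT}$. We have
$$
Q^{1/2}w_1=u_1-f_1(x_0),\qquad Q^{1/2}w_t=u_t-f_t(\alpha_{t-1}(u_{t-1}))\quad(t\ge2).
$$
Each $f_t\circ\alpha_{t-1}$ is $\nu\lambda$-Lipschitz. Hence $\mathbf w\mapsto\mathbf u$ is a bijection with
$$
\frac{\sqrt{q_-}}2|\mathbf w-\mathbf w'|\le|\mathbf u-\mathbf u'|\le\frac{\sqrt{q_+}}{1-\nu\lambda}|\mathbf w-\mathbf w'|.\tag{15}
$$

Let $\mathbf u^*$ be the minimiser of $\ell$, and let $\mathbf w^*$ be its preimage. Put $\Psi(\mathbf w)=\ell(\mathbf z(\mathbf w))$. The map $\boldsymbol\alpha$ is a contraction that fixes $\mathbf u^*$. So $\Psi$ is locally Lipschitz and, by (15),
$$
|\nabla\Psi(\mathbf w)|\le c_2|\mathbf w-\mathbf w^*|\quad\text{almost everywhere}.\tag{16}
$$
Strong convexity gives
$$
\gamma\mu|\mathbf u-\mathbf u^*|\le\gamma|\nabla\ell(\mathbf u)|=|\mathbf u-\mathbf z|\le(1+\lambda)|\mathbf z-\mathbf x| .
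$$
Together with (14) and (15), this yields $\ell(\mathbf x)\ge\Psi(\mathbf w)+\frac{c_1}2|\mathbf w-\mathbf w^*|^2$. For $\beta\ge0$, define
$$
\mathcal Z(\beta)=\mathbb E\exp\Big(-\Psi(\mathbf W)-\frac\beta2|\mathbf W-\mathbf w^*|^2\Big).
$$
Given $x_0$, the nudged evidence equals $\mathcal Z(0)$ and the original evidence is at most $\mathcal Z(c_1)$.

Let $\mathbb E_\beta$ denote expectation under the standard Gaussian law reweighted by this exponential, and let $\bar{\mathbf w}=\mathbb E_\beta\mathbf W$. The reweighted density is locally Lipschitz. It has Gaussian tails because $\Psi$ is bounded below. Integration by parts therefore gives
$$
dT=\mathbb E_\beta\Big[(\mathbf W-\bar{\mathbf w})\cdot\big(\mathbf W+\nabla\Psi(\mathbf W)+\beta(\mathbf W-\mathbf w^*)\big)\Big].
$$
Note that
$$
\mathbb E_\beta[(\mathbf W-\bar{\mathbf w})\cdot\mathbf W]=\mathbb E_\beta|\mathbf W-\bar{\mathbf w}|^2\le\mathbb E_\beta|\mathbf W-\mathbf w^*|^2 .
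$$
With (16) and the Cauchy–Schwarz inequality, we obtain $dT\le(1+c_2+\beta)\,\mathbb E_\beta|\mathbf W-\mathbf w^*|^2$. Hence
$$
-(\log\mathcal Z)'(\beta)=\tfrac12\mathbb E_\beta|\mathbf W-\mathbf w^*|^2\ge\frac{dT}{2(1+c_2+\beta)} .
$$
Integrating over $[0,c_1]$ gives $\mathcal Z(0)\ge\big(1+\frac{c_1}{1+c_2}\big)^{dT/2}\mathcal Z(c_1)$. The factor does not depend on $x_0$, so integrating against $\pi_0$ completes the proof. ∎

*Proof of Theorem 3.3 iii).* We first construct a noiseless model with $X_0=0$ and $F_t(x)=Ax$, where $\|A\|=\lambda$. In this model $X_t=0$ for all $t$.

Suppose that $\lambda<1$ and $b>0$. Take $d=1$, $A=\lambda$, $u_1=0$ and $u_t=\lambda$ for $t\ge2$. Let $\ell_t$ be a $C^1$ function with $\gamma\ell_t'(u_t)=u_t-1$, whose second derivative is $\mu$ on $(0,\lambda)$ and $L$ outside $[0,\lambda]$. Then $U_t=u_t$ and $Z_t=1$. For $t\ge2$, (11) is an equality, so $2\gamma(\ell_t(X_t)-\ell_t(Z_t))=\chi$.

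Otherwise, $\chi=H(\tau)$ for some $\tau\in[b,a]$. Take $d=2$, $M=\operatorname{diag}(b,a)$, and a unit vector $\theta$ with $\theta\cdot M\theta=\tau$. Then $|M\theta|^2=(a+b)\tau-ab$, which is nonzero because $1+\tau>0>\chi$. Put $u=\lambda M\theta/|M\theta|$, $A=u\theta^{\mathsf T}$, $u_1=0$ and $u_t=u$ for $t\ge2$. Writing $x^{(2)}$ for the second coordinate of $x$, define
$$
\gamma\ell_t(x)=\tfrac12x\cdot(I-M)x-(\theta-Mu_t)\cdot x+\tfrac{a-b}2\big(|x^{(2)}|-1-\lambda\big)_+^2 .
$$
The last term and its gradient vanish at $0$, $u$ and $\theta$. Therefore $U_t=u_t$ and $Z_t=\theta$. For $t\ge2$,
$$
2\gamma\big(\ell_t(X_t)-\ell_t(Z_t)\big)=1+\tau-2u\cdot M\theta=\chi .
$$

In both constructions, $\ell_t$ has curvature in $[\mu,L]$ and is bounded below. A small multiple of $e^{-\ell_t}$ is thus the likelihood of the outcome $1$ of a binary observation. For these data, $G_T=G_1+(T-1)\chi/(2\gamma)$, which is negative for large $T$.

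Fix such a $T$ and add state noise $\mathcal N(0,\epsilon^2I)$. By dominated convergence, both evidences tend to their noiseless values as $\epsilon\to0$. Hence $G_T<0$ for small $\epsilon>0$. ∎

*Proof of Proposition 3.4.* Let $E_t=|Z_t-X_t|^2$, so that $E_0=0$. Since $1-\gamma_t\mu\ge1-\gamma_tL\ge0$, (11) and (13) give
$$
2\big(\ell_t(X_t)-\ell_t(Z_t)\big)\ge\frac{E_t}{\gamma_t}-\lambda^2\Big(\frac1{\gamma_t}-\mu\Big)E_{t-1}.
$$
By the hypothesis on the steps, the right-hand sides summed up to any time $t\le T$ are at least $E_t/\gamma_t\ge0$. Exponentiating and taking expectations gives $G_t\ge0$. ∎

## Appendix C Proof of Theorem 3.5

*Part i).* The nudging map has inverse
$$
(\alpha^y)^{-1}(x)=x-\gamma(I-\gamma J)^{-1}C^{\mathsf T}R^{-1}(y-Cx).
$$
A change of variables shows that $K_t^\alpha=e^{D_t}K_t$. In terms of the noises in (5),
$$
D_t=c+W_t\cdot BV_t-\tfrac12|BV_t|^2 .
$$
Under $\mathbb P$, these variables are i.i.d. with mean $\bar m$, and they do not involve the drift. Integrating first over $W_t$ gives $\mathbb Ee^{D_t}=e^c$ and
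$$
\mathbb Ee^{-sD_t}=e^{-sc}\,\mathbb E\exp\Big(\frac{s(1+s)}2|BV_t|^2\Big)=e^{-r(s)}.
$$
Lemma A.1 now gives the first bound.

Next, reweight the law of $(W_t,V_t)$ by the probability density $e^{r(s)-sD_t}$. Under the new law, $W_t+sBV_t$ is standard Gaussian and independent of $V_t$. Hence the density
$$
y\mapsto\int e^{r(s)-sD_t(x',x,y)}g_t(y|x)\,K_t(x',dx)
$$
is that of a mixture of Gaussian laws with covariance $CQC^{\mathsf T}$. If $C$ has full row rank, it is at most $\det(2\pi CQC^{\mathsf T})^{-1/2}$ almost everywhere, and thus everywhere by Fatou's lemma. Integrating out $x_T,\dots,x_1$ in turn gives $\tilde p_T\le\det(2\pi CQC^{\mathsf T})^{-T/2}$. Then (6) follows from (7).

*Part ii), upper bound.* Integrating (7) over the data gives $\mathbb Ee^{-sG_T}\le e^{-r(s)T}$. By Markov's inequality, $\mathbb P(G_T\le zT)\le e^{-r^*(z)T}$ for every prior and every drift.

*Part ii), lower bound.* We construct drifts for which the data reveal almost all of the noise. Fix $T$, a vector $v$ with $Cv\ne0$, and a bijection $j:\mathbb Z^d\to\mathbb Z$. Take $\pi_0=\delta_0$ and
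$$
f^{(n)}(x)=n\,j(\lfloor nx\rfloor)\,v,
$$
where the floor acts on each coordinate. Use the same noises for all $n$. With $\eta_t=CQ^{1/2}W_t+R^{1/2}V_t$, the observations are
$$
Y_t^{(n)}=n\,j(\lfloor nX_{t-1}\rfloor)\,Cv+\eta_t .
$$
In particular, $Y_{1:T}^{(n)}$ is a function of $\Theta=\big((W_t,V_t)_{t<T},\eta_T\big)$.

Conversely, suppose that $\max_{t\le T}|\eta_t|<n|Cv|/2$, which holds for all large $n$. Rounding $Y_t^{(n)}$ to the nearest point of $n\mathbb ZCv$ then determines $\lfloor nX_{t-1}\rfloor$. This gives $\eta_t$ and $f^{(n)}(X_{t-1})$ exactly, and gives $X_{t-1}$ within $\sqrt d/n$. By (5), it also gives $W_t$ and $V_t$ within $O(1/n)$ for $t<T$. So there are functions $\hat\Theta_n$ of $Y_{1:T}^{(n)}$ that converge almost surely to $\Theta$.

It follows that $\mathbb E[\varphi(\Theta)|Y_{1:T}^{(n)}]\to\varphi(\Theta)$ in $L^1$ whenever $\varphi(\Theta)$ is integrable. For bounded continuous $\varphi$, the $L^1$ error is at most $2\mathbb E|\varphi(\Theta)-\varphi(\hat\Theta_n)|$, which tends to zero. The general case follows by density.

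Apply this to $\varphi(\Theta)=\mathbb E[e^{D_1+\dots+D_T}|\Theta]$. By (8) and the tower property, as $n\to\infty$,
$$
G_T\to\sum_{t<T}D_t+D'\quad\text{in probability},\qquad D'=\log\mathbb E[e^{D_T}|\eta_T].
$$
The variable $D'$ is finite and independent of the sum, and its law does not depend on $T$. Therefore, for any $z'<z$,
$$
\sup_{\pi_0,f}\mathbb P(G_T\le zT)\ \ge\ \mathbb P\Big(\sum_{t<T}D_t\le z'(T-1)\Big)\,\mathbb P\big(D'<zT-z'(T-1)\big).\tag{17}
$$
The last factor tends to $1$ as $T\to\infty$.

Cramér's theorem for half-lines [11, Section 2.2.1] states that, for integrable i.i.d. variables $D_t$,
$$
\frac1T\log\mathbb P\Big(\sum_{t\le T}D_t\le z'T\Big)\to\inf_{s\ge0}\big\{sz'+\log\mathbb Ee^{-sD_1}\big\}.
$$
Here the limit is $-r^*(z')$. The function $r^*$ is continuous, because $r$ is finite only on a bounded interval. Letting $z'\uparrow z$ gives the lower bound.

Finally, if $z>\bar m$, choose $z'\in(\bar m,z)$. By the law of large numbers, the right-hand side of (17) tends to $1$. ∎
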